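# A General Converse to Kernel Aggregation for Two-Sample Testing with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated kernel tests are analysed one kernel at a time: each alternative is assigned a kernel that detects it, at a cost given by the logarithm of the kernel's inverse prior weight. This analysis is known to be sharp for particular classes of alternatives. We prove a general converse.

Fix a reference law $M$, a level $\alpha\le1/8$, and any sequential two-sample test. Then there is a weighted family of fixed kernels with the following property. Whenever $(P+Q)/2=M$ and the test has median stopping time $n$, a single kernel of the family detects $(P,Q)$ at its Bonferroni level with $C_\varepsilon n^{1+\varepsilon}$ samples. Here $\varepsilon>0$ is arbitrary and $C_\varepsilon$ depends on nothing else.

This gives a formula, correct up to a factor $n^{o(1)}$, for the minimax sample size of every class of alternatives specified by a condition on $P-Q$ and by the bound $2$ on both densities. In particular it covers the best-in-family MMD of an arbitrary kernel family. The factor $n^\varepsilon$ in the converse cannot be replaced by $o(\log n/\log\log n)$. The proof establishes existence of the kernels and is not algorithmic. It rests on a structure theorem for Hessians of convex functions on Gaussian space.

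## 1. Introduction

A tester who does not know which kernel separates two distributions can run many kernels and share the error budget among them. Schrab et al. (2023) do this at a fixed sample size, and Sreedhar & Li (2026) do it sequentially by averaging wealth processes. In both cases the guarantee comes from the best single kernel, charged $\log(1/\pi_i)$ for its weight $\pi_i$. Sreedhar & Li call this charge the price of not knowing the kernel, and argue that it is unavoidable for one family of $K$ bandpass kernels.

For other families the charge can be far too large. Kernels may overlap heavily, a kernel outside the family may cover many members at once, and the best test need not use kernels at all. Two questions remain. What is the true price for an arbitrary family? And can some other kind of test be polynomially faster than every guarantee of this form?

**Single-kernel certificates.** For kernels $k_i$ with weights $\pi_i$, set

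$$N_\pi(P,Q):=\inf_i\frac{\sqrt{L_i}\,\|k_i\|_{\rm HS}+L_i\|k_i\|_{\rm op}}{\mathrm{MMD}^2_{k_i}(P,Q)},\qquad L_i:=\log\frac1{\alpha\pi_i}. \tag{1}$$

The norms are those of the integral operator on $L^2(M)$. With a constant multiple of $N_\pi$ samples, one kernel rejects on its own at level $\alpha\pi_i$. For $K$ equally weighted kernels bounded by one, (1) is at most $2\log(K/\alpha)/\max_i\mathrm{MMD}^2_{k_i}$, the rate stated by Sreedhar & Li.

We show that, optimized over kernels and weights, (1) is also a lower bound for all tests, up to a subpolynomial factor. This does not follow from the optimality of Bayes mixtures, since a mixture of likelihood ratios can be powerful when none of its components is.

**Contributions.** Throughout, $\alpha\le1/8$ and densities with respect to $M$ are at most $2$.

- **A converse for every test** (Theorem 4.1). Each test admits one weighted family whose certificate is at most $C_\varepsilon n^{1+\varepsilon}$ on all pairs with pooled law $M$, where $n$ is the test's median stopping time on that pair. A mixture of bets attains the certificate up to an iterated logarithm (Theorem 3.1).
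- **The price for an arbitrary family** (Corollary 4.2). The optimized certificate determines the minimax sample size up to a subpolynomial factor. No smoothness, convexity or symmetry is assumed.
- **A nearly logarithmic gap is real** (Proposition 4.3).
- **A meta-theorem** (Theorem 4.4). The converse also holds for goodness-of-fit testing and for Gaussian mean testing against an arbitrary subset of the unit ball.

## 2. Preliminaries

**Two-sample setup.** We observe i.i.d. pairs $(X_t,Y_t)\sim P\otimes Q$ on a standard Borel space carrying a probability measure $M$. Let $\mathcal P(M)$ consist of the pairs whose densities $p,q$ with respect to $M$ are at most $2$. The *centered version* of such a pair is

$$P^\circ=M+\tfrac12(P-Q),\qquad Q^\circ=M-\tfrac12(P-Q).$$

It belongs to $\mathcal P(M)$ and has the same difference as $(P,Q)$. Every pair with pooled law $(P+Q)/2=M$ lies in $\mathcal P(M)$ and equals its centered version.

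**Tests.** A level-$\alpha$ sequential test is a possibly randomized stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ whenever $P=Q$. Fixed-sample tests are included. The median stopping time is

$$n_\tau(P,Q):=\inf\{n:\mathbb P_{P,Q}(\tau\le n)\ge1/2\}.$$

**Kernels.** Kernels are bounded, measurable and positive semidefinite. If $\mathsf K$ is the integral operator of $k$ on $L^2(M)$, then $\mathrm{MMD}_k^2=\langle p-q,\mathsf K(p-q)\rangle$. A *weighted family* is a countable list $(k_i,\pi_i)$ with nonzero operators, $\pi_i>0$ and $\sum_i\pi_i\le1$.

**Notation.** We write $D$ for relative entropy, $I$ for mutual information, $Z$ for a standard Gaussian vector, and $\Pi_V$ for the orthogonal projection on $V$. Unmarked norms are Euclidean, Frobenius or $L^2(M)$ norms.

## 3. Aggregated Anytime-Valid Test

We first record that the certificate can be attained. This direction uses standard ideas: betting on a witness function (Shekhar & Ramdas, 2024), and estimating the witness on a separate block (Shekhar, Kim & Ramdas, 2022).

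Divide the stream into epochs $a=1,2,\dots$, where epoch $a$ contains $2m$ pairs and $m=2^a$. For kernel $k_i$, use the first $m$ pairs of the epoch to form

$$h=\frac1m\sum_s\big(k_i(X_s,\cdot)-k_i(Y_s,\cdot)\big).$$

Put $w_a=1/(a(a+1))$ and

$$L=L_i+\log(1/w_a),\qquad \lambda=10^{-3}\min\{1/\|k_i\|_{\rm op},\ \sqrt L/\|k_i\|_{\rm HS}\}.$$

The process $W^{i,a}$ starts at $1$. On each of the last $m$ pairs of the epoch it is multiplied by $1+\tanh(\lambda h(X_t)-\lambda h(Y_t))$, and otherwise it is constant. Define

$$W_t=1+\sum_{i,a}\pi_iw_a(W_t^{i,a}-1),\qquad \tau_\pi=\inf\{t:W_t\ge1/\alpha\}.$$

**Theorem 3.1 (Validity and stopping time).** *The test $\tau_\pi$ has level $\alpha$ under every $P=Q$. For $(P,Q)\in\mathcal P(M)$,*

$$\mathbb E\,\tau_\pi\le C\,N_\pi\log\log(N_\pi+16).$$

*Given $N$, a single epoch of length at most $CN$ gives a level-$\alpha$ test with power at least $0.97$ on all pairs in $\mathcal P(M)$ with $N_\pi<N$. The constant $C$ is absolute.*

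The proof is in Appendix A.1.

## 4. Lower Bound

### 4.1. The converse

**Theorem 4.1 (Converse to aggregation).** *For each $\varepsilon>0$ there is $C_\varepsilon<\infty$ with the following property. For every $M$, every $\alpha\le1/8$ and every level-$\alpha$ sequential test $\tau$, there is a weighted family of finite-rank kernels such that*

$$N_\pi(P,Q)\le C_\varepsilon\,n_\tau(P^\circ,Q^\circ)^{1+\varepsilon}\qquad\text{for all }(P,Q)\in\mathcal P(M).$$

For $\mathcal Q\subset\mathcal P(M)$, let $n^*(\mathcal Q)=\inf_\tau\sup_{\mathcal Q}n_\tau$, where $\tau$ ranges over level-$\alpha$ tests. Let $\Gamma(\mathcal Q)=\inf\sup_{\mathcal Q}N_\pi$, where the infimum ranges over all weighted families.

**Corollary 4.2 (Minimax sample size).** *Let $\alpha\le1/8$, and let $\mathcal Q\subset\mathcal P(M)$ be nonempty and contain the centered version of each of its pairs. Then*

$$n^*(\mathcal Q)/C\ \le\ \Gamma(\mathcal Q)\ \le\ C_\varepsilon\,n^*(\mathcal Q)^{1+\varepsilon}.$$

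*This applies to $\mathcal Q=\{(P,Q)\in\mathcal P(M):\sup_{k\in\mathcal K}\mathrm{MMD}_k(P,Q)\ge\Delta\}$, for any kernel family $\mathcal K$ and any $\Delta>0$ for which it is nonempty.*

The two inequalities follow from Theorems 3.1 and 4.1 respectively. The kernels in $\Gamma$ need not belong to $\mathcal K$.

**Proposition 4.3 (A necessary gap).** *Fix $\alpha\le1/8$. In Theorem 4.1, the bound $C_\varepsilon n^{1+\varepsilon}$ cannot be replaced by any function of $n$ that is $o(n\log n/\log\log n)$.*

The proof is in Appendix A.6.

### 4.2. Meta-theorem

The converse uses the sampling model through one inequality only.

**Theorem 4.4 (Meta-theorem).** *Let $\Theta$ lie in the unit ball of a separable Hilbert space, and let $n\ge2$ and $\alpha\le1/8$. Suppose the laws $\mathbb P_\theta$ have densities $\ell_\theta$ with respect to $\mathbb P_0$ satisfying*

$$\mathbb E_0[\ell_\theta\ell_{\theta'}]\le e^{n\langle\theta,\theta'\rangle}. \tag{2}$$

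*Suppose also that some test has size at most $\alpha$ under $\mathbb P_0$ and power at least $1/2$ on $\Theta$. Then there are finitely many nonzero positive Hilbert–Schmidt operators $\mathsf K_i$, with weights $\pi_i$ of total mass at most one, such that every $\theta\in\Theta$ satisfies, for some $i$,*

$$\sqrt{L_i}\,\|\mathsf K_i\|_{\rm HS}+L_i\|\mathsf K_i\|_{\rm op}\le C_\varepsilon n^{1+\varepsilon}\langle\theta,\mathsf K_i\theta\rangle .$$

Condition (2) holds with equality for the Gaussian observation $\sqrt n\,\theta+Z$. It also holds for $n$ draws from $(1+\theta)M$ against $M$, where the left side is $(1+\langle\theta,\theta'\rangle)^n$.

### 4.3. From a test to a subspace

Given a successful test and a prior, resample $\theta'$ from the posterior. The pair $(\theta,\theta')$ then has a large inner product compared with its mutual information. The next theorem says that such a coupling is always explained by a subspace.

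**Theorem 4.5 (Inverse theorem).** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $\mu$ be finitely supported in the unit ball of a Hilbert space, let $L_0\ge1$, and let $\nu$ be a symmetric law of pairs with*

$$D(\nu\|\mu\otimes\mu)+L_0\le n\,\mathbb E_\nu\langle\theta,\theta'\rangle,\qquad n\ge1 .$$

*Then there are a law $\mu'$ and a subspace $V$ such that, with $L=D(\mu'\|\mu)+L_0$,*

$$\sqrt{L\dim V}+L\le C_\varepsilon n^{1+\varepsilon}\,\mathbb E_{\mu'}\|\Pi_V\theta\|^2 .$$

*Proof idea (full proof in Appendices A.2–A.4).* Observe $\theta$ in Gaussian noise, at a signal level where the squared norm of the posterior mean grows only polynomially. Then some derivative of bounded order of the log-likelihood ratio survives averaging over the noise. Two independent observations both estimate that derivative, which forces a constant share of it to be describable with little information.

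The log-likelihood ratio is convex, and Lemma A.3 shows that the derivative must therefore have mass on a subspace of controlled dimension. If that subspace captures enough of the norm of $\theta$, it is the desired $V$. Otherwise we project on it and repeat, and the normalized correlation increases polynomially.

## 5. Related Work

**Aggregated tests.** Guarantees of the form (1) go back to the model-selection tests of Baraud, Huet & Laurent (2003). Kernel versions include Fromont, Laurent & Reynaud-Bouret (2013), Schrab et al. (2023) and Hagrass & Sriperumbudur (2026). These works show optimality by comparison with lower bounds for specific smoothness classes. Sequential multi-kernel tests appear in Sreedhar & Li (2026) and Liu et al. (2026). Ramdas (2026) attains the optimal asymptotic growth rate for arbitrary fixed laws, a different criterion from the finite-sample one studied here.

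**Rates for structured classes.** Sharp rates are known for ellipsoids, sparse vectors and related bodies (Baraud, 2002; Ingster & Suslina, 2003; Wei & Wainwright, 2020), and general bounds are known for set families (Addario-Berry et al., 2010). Gerber, Han & Polyanskiy (2023) prove near-optimality of classifier tests over several classes. We know of no earlier converse to (1) for arbitrary sets of alternatives. Proposition 4.3 exploits the advantage of thresholding near sparsity $\sqrt d$; see Collier, Comminges & Tsybakov (2017).

**Sources of the tools.** Theorem 4.4 says that a union bound is nearly tight, as does the expectation-threshold theorem of Frankston et al. (2021). Posterior resampling is used in that setting by Mossel et al. (2022). Our use of Gaussian side information follows El Alaoui & Montanari (2022). Lemma A.2 is a robust tensor version of the pendant-pair theorem for symmetric submodular functions (Queyranne, 1998), proved by the uncrossing of Gomory & Hu (1961). We iterate a noncommutative Khintchine inequality as in Haagerup & Pisier (1993). Lemma A.4 combines the scaling of Sinkhorn (1964) with the function space of Bargmann (1961).

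## 6. Discussion

For the classes in Corollary 4.2, no test improves polynomially on the best single-kernel guarantee. Determining the sample exponent is therefore a deterministic covering problem.

Three limitations remain. The kernels are not constructed efficiently. We do not quantify $C_\varepsilon$, and it is open whether $n^\varepsilon$ can be lowered to a power of $\log n$. Finally, the benchmark is evaluated at pooled law $M$, so the theorem does not capture what a test may gain by inferring $P-Q$ from an unknown pooled law.

## References

- Addario-Berry, L., Broutin, N., Devroye, L., Lugosi, G. On combinatorial testing problems. *Ann. Statist.*, 2010.
- Baraud, Y. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- Baraud, Y., Huet, S., Laurent, B. Adaptive tests of linear hypotheses by model selection. *Ann. Statist.*, 2003.
- Bargmann, V. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.
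- Collier, O., Comminges, L., Tsybakov, A. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.
- El Alaoui, A., Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Fan, K. Minimax theorems. *PNAS*, 1953.
- Frankston, K., Kahn, J., Narayanan, B., Park, J. Thresholds versus fractional expectation-thresholds. *Ann. Math.*, 2021.
- Fromont, M., Laurent, B., Reynaud-Bouret, P. The two-sample problem for Poisson processes. *Ann. Statist.*, 2013.
- Gerber, P., Han, Y., Polyanskiy, Y. Minimax optimal testing by classification. arXiv:2306.11085, 2023.
- Gomory, R., Hu, T. Multi-terminal network flows. *J. SIAM*, 1961.
- Guo, D., Shamai, S., Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Haagerup, U., Pisier, G. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.
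- Hagrass, O., Sriperumbudur, B. Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.
- Liu, J., Feng, L., Peng, L., Wang, Z. Boot-AVT. arXiv:2610.28931, 2026.
- Mossel, E., Niles-Weed, J., Sun, N., Zadik, I. A second moment proof of the spread lemma. Preprint, 2022.
- Payaró, M., Palomar, D. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
- Queyranne, M. Minimizing symmetric submodular functions. *Math. Programming*, 1998.
- Ramdas, A. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.
- Rudelson, M., Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., Gretton, A. MMD aggregated two-sample test. *JMLR*, 2023.
- Shekhar, S., Kim, I., Ramdas, A. A permutation-free kernel two-sample test. *NeurIPS*, 2022.
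- Shekhar, S., Ramdas, A. Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory*, 2024.
- Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.
- Sreedhar, D., Li, J. Anytime-valid two-sample testing over kernel families. *ICML Workshop on Hypothesis Testing*, 2026.
- Wei, Y., Wainwright, M. The local geometry of testing in ellipses. *IEEE Trans. Inf. Theory*, 2020.

## A. Deferred Proofs

### A.1. Proof of Theorem 3.1

When $P=Q$, the variable $h(X_t)-h(Y_t)$ is conditionally symmetric. So $W$ is a nonnegative martingale, and Ville's inequality gives the level.

Fix a kernel $k$ and an epoch, and write $\phi=p-q$ and $\delta=\langle\phi,\mathsf K\phi\rangle$. We have $\mathbb Eh=\mathsf K\phi$ and $\|\mathsf K\phi\|^2\le\|k\|_{\rm op}\delta$. Since $p,q\le2$,

$$\mathbb E\|h\|^2\le\|k\|_{\rm op}\delta+4\|k\|_{\rm HS}^2/m,\qquad \operatorname{Var}\langle h,\phi\rangle\le4\|k\|_{\rm op}\delta/m.$$

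Let $S_1$ and $S_2$ be the sum and the sum of squares of $h(X_t)-h(Y_t)$ over the betting block. With $v=8m\|k\|_{\rm op}\delta+32\|k\|_{\rm HS}^2$, conditioning on $h$ gives

$$\mathbb ES_1=m\delta,\qquad \mathbb ES_2\le v,\qquad \operatorname{Var}S_1\le2v.$$

Suppose that

$$m\ge10^5\big(\sqrt L\|k\|_{\rm HS}+L\|k\|_{\rm op}\big)/\delta. \tag{3}$$

Then $g:=\lambda m\delta\ge100L$ and $\lambda^2v\le g/100$. By Chebyshev's and Markov's inequalities, with probability at least $0.97$ we have $\lambda S_1\ge g/2$ and $\lambda^2S_2\le g/2$. Since $1+\tanh x\ge e^{x-x^2/2}$, on this event $\log W^{i,a}\ge g/4\ge L$, and the test rejects.

For a kernel nearly attaining (1), condition (3) holds in every epoch with $2^a\ge CN_\pi\log\log(N_\pi+16)$. Epochs are independent and double in length, so the expectation bound follows. For the last assertion, use one epoch with weight $1$ and $m=\lceil10^5N\rceil$. Rounding is harmless because $\|\phi\|\le2$ implies $N_\pi\ge1/2$. ∎

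### A.2. Hessians of convex functions

All objects in this subsection form sequences along which $n\to\infty$, and dimensions may vary arbitrarily. A sequence is *negligible* if it is eventually at most $n^{-c}$ in norm, for some $c>0$. A bounded nonnegative sequence that is not negligible equals $n^{-o(1)}$ along a subsequence.

Let $A$ be a tensor with a fixed number of indices, called *legs*, and with $\|A\|\le1$. For a set $B$ of legs, let $A_B$ be the matrix with the legs in $B$ as rows and the other legs as columns. Let $\mathrm{top}_A(B,r)$ be the Euclidean norm of the $\lfloor r\rfloor$ largest singular values of $A_B$. Equivalently, it is the maximum of $\|\Pi A\|$ over projections $\Pi$ of rank at most $r$ acting on the legs $B$. Define

$$\mathfrak r_A(B)=\sup\{h\in\mathbb R:\mathrm{top}_A(B,n^h)\text{ is negligible}\}\in[0,\infty].$$

This number is unchanged when $B$ is replaced by its complement. It cannot decrease on passing to a subsequence. Nor can it decrease on applying a contraction that acts only on legs in $B$, or only on legs outside $B$.

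**Lemma A.1 (Uncrossing).** *Suppose $\operatorname{rank}A_U\le n^{v+o(1)}$, $\mathfrak r_A(B\cup U)\ge v$ and $\mathfrak r_A(B\cap U)\ge h$, with $v,h$ finite. Then $\mathfrak r_A(B)\ge h$.*

*Proof.* Fix $\delta>0$. Let $E$ be the projection, on the legs $U$, onto the range of $A_U$. Thus $EA=A$. Let $G$ be the partial trace of $E$ over $U\setminus B$. It is a positive operator on the legs $B\cap U$, and eventually $\operatorname{tr}G\le n^{v+\delta}$.

Let $\Sigma$ be the spectral projection of $G$ for eigenvalues at most $n^{v-h+2\delta}$. Its complement has rank at most $n^{h-\delta}$, so $A-\Sigma A$ is negligible.

Next remove the $\lfloor n^{v-\delta}\rfloor$ leading singular values of $A_{B\cup U}$. This gives $A'$ with $A-A'$ negligible and $\|A'_{B\cup U}\|_{\rm op}^2\le n^{\delta-v}$.

Let $\Pi$ be a projection on the legs $B$ of rank at most $n^{h-4\delta}$. Then $\Pi A-\Pi\Sigma EA'$ is negligible, uniformly in $\Pi$. The operator $\Pi\Sigma E$ acts on the legs $B\cup U$, and

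$$\|\Pi\Sigma E\|^2=\operatorname{tr}\big[\Pi\,(\Sigma G\Sigma\otimes \mathrm{Id}_{B\setminus U})\big]\le n^{h-4\delta}\,n^{v-h+2\delta}.$$

Hence $\|\Pi\Sigma EA'\|^2\le n^{-\delta}$, and $\mathfrak r_A(B)\ge h-4\delta$. Let $\delta\to0$. ∎

A set *separates* two legs if it contains exactly one of them.

**Lemma A.2 (Pendant pair).** *Let $S$ be a set of at least two legs. Suppose $\|A\|=n^{-o(1)}$ and $\mathfrak r_A(\{i\})\ge h$ for all $i\in S$, with $h$ finite. Along a subsequence, there are distinct $a,b\in S$ and a contraction $T$ acting on the legs $S$ such that:*

1. *$\langle TA,A\rangle=n^{-o(1)}$;*
2. *$\mathfrak r_{TA}(B)\ge h$ for every $B\subset S$ separating $a$ and $b$.*

*Proof.* Induct on $|S|$. Choose distinct $s,t\in S$, and let $v$ be the minimum of $\mathfrak r_A(U)$ over the sets $U\subset S$ separating them. If $v\ge h$, take $T=\mathrm{Id}$ and $(a,b)=(s,t)$. This covers the case $|S|=2$.

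Otherwise let $U$ attain the minimum, with $s\in U$ and $t\notin U$, say. Then $2\le|U|<|S|$. By a diagonal argument, along a subsequence there is $r=n^{v+o(1)}$ with $\mathrm{top}_A(U,r)=n^{-o(1)}$. Let $A^1$ be the corresponding truncated singular value decomposition. We can write

$$A^1=EA=E'A,$$

where the projection $E$ acts on the legs $U$ and the projection $E'$ acts on the other legs.

The second expression shows that $\mathfrak r_{A^1}(\{i\})\ge h$ for $i\in U$. Apply the induction hypothesis to $(A^1,U)$, obtaining $T^1$ and $a,b\in U$. Put $T=T^1E$. Since $E'$ commutes with $T^1$,

$$\langle TA,A\rangle=\langle T^1A^1,A^1\rangle=n^{-o(1)}.$$

Now let $B\subset S$ separate $a$ and $b$. If $t\in B$, replace $B$ by its complement among all legs. Then $B\cup U$ separates $s$ and $t$, and either it or its complement lies in $S$. So $\mathfrak r_A(B\cup U)\ge v$. Since $T$ acts inside $U$, also $\mathfrak r_{TA}(B\cup U)\ge v$.

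The set $B\cap U$ separates $a$ and $b$, so $\mathfrak r_{TA}(B\cap U)\ge h$ by induction. Finally, $\operatorname{rank}(TA)_U\le r$. Lemma A.1 applied to $TA$ completes the proof. ∎

**Lemma A.3 (Hessian lemma).** *Fix $j\ge2$ and $\eta>0$. Let $F$ be smooth and convex, with bounded derivatives of each positive order, and let $X=\mathbb E\nabla^jF(Z)$. Suppose*

$$\|X\|=1,\qquad \mathbb E\|\nabla^2F(Z)\|^2=O(1),\qquad \mathbb E\operatorname{tr}\nabla^2F(Z)\le R,$$

*where $1\le R\le n^{O(1)}$. Along a subsequence, there are subspaces $V$ with*

$$\dim V\le n^\eta R^2,\qquad \|\Pi_VX\|=n^{-o(1)},$$

*where $\Pi_V$ acts on one leg.*

*Proof.* Pass to a subsequence with $R=n^{h_0+o(1)}$, and suppose the conclusion fails. Since $X$ is symmetric, $\mathfrak r_X(\{i\})\ge h:=2h_0+\eta$ for every leg $i$. Lemma A.2 gives legs $a,b$ and a tensor $A$ with

$$\|A\|\le1,\qquad\langle A,X\rangle=n^{-o(1)},\qquad \mathfrak r_A(B)\ge h\ \text{ whenever }B\text{ separates }a,b.$$

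We show that $\langle A,X\rangle$ is negligible, which is a contradiction.

**A capped norm.** Put $\beta=n^{-h_0-\eta/8}$. For a matrix with singular values $s_l$, define

$$\Phi=\sum_l\min\{s_l^2,\ s_l^4/\beta^2\}.$$

Take $r=n^{2h_0+\eta/2}$. The singular values of $A_B$ with $l>r$ satisfy $s_l^2\le1/r$. Hence, for each separating $B$,

$$\Phi(A_B)\le\mathrm{top}_A(B,r)^2+1/(r\beta^2)\quad\text{is negligible}. \tag{4}$$

**A Khintchine inequality.** Let $G=\sum_ig_iG_i$, with fixed matrices $G_i$ and independent standard Gaussians $g_i$. Let $G_{\rm row}$ and $G_{\rm col}$ be the horizontal and vertical concatenations of the $G_i$. We claim

$$\mathbb E\,\Phi(G)\le C\,[\Phi(G_{\rm row})+\Phi(G_{\rm col})]. \tag{5}$$

Put $S_1=\sum_i G_iG_i^\top$ and $S_2=\sum_i G_i^\top G_i$. Let $E_1,E_2$ be their spectral projections for eigenvalues at most $\beta^2$, and let $G'=E_1GE_2$. Then

$$\mathbb E\|G-G'\|^2\le\sum_{l=1,2}\operatorname{tr}[(\mathrm{Id}-E_l)S_l],\qquad \mathbb E\operatorname{tr}(G'G'^\top)^2\le2\sum_{l=1,2}\operatorname{tr}(E_lS_l)^2.$$

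The second bound is Wick's formula. Its crossing term is $\sum_{i,k}\operatorname{tr}(G_i'G_k'^\top)^2$, which is at most $\sum_{i,k}\|G_i'G_k'^\top\|^2=\operatorname{tr}(\sum_iG_i'^\top G_i')^2$.

The singular-value vectors of $G$ and $G'$ are within Euclidean distance $\|G-G'\|$. Therefore

$$\Phi(G)\le16\beta^{-2}\operatorname{tr}(G'G'^\top)^2+4\|G-G'\|^2,$$

and (5) follows.

**Conclusion.** Let $k=j-2$. Contract the legs of $A$ other than $a,b$ with independent standard Gaussian vectors $Z_1,\dots,Z_k$, obtaining a random matrix $G$. Apply (5) conditionally to one vector at a time. Each application moves a leg to the row side or the column side. So $\mathbb E\Phi(G)\le C_j\sum_B\Phi(A_B)$, with the sum over separating $B$. By (4), this is negligible.

Put $Z=k^{-1/2}\sum_lZ_l$ and $H=\nabla^2F(Z)\succeq0$. Gaussian integration by parts gives

$$\langle A,X\rangle=k^{k/2}\,\mathbb E\langle H,G\rangle.$$

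For $k=0$ this holds with $G=A$, any standard Gaussian $Z$, and prefactor $1$.

Split $G$ according to whether its singular values exceed $\beta$. The lower part has operator norm at most $\beta$, and the upper part has squared Frobenius norm at most $\Phi(G)$. Thus

$$|\mathbb E\langle H,G\rangle|\le\beta R+\big(\mathbb E\|H\|^2\,\mathbb E\Phi(G)\big)^{1/2}.$$

Both terms are negligible. ∎

### A.3. Two coupling inequalities

Let $\theta$ have finite support, let $\xi=\xi(\theta)$ be a Euclidean vector, and set $Y_t=\sqrt t\,\xi+Z$. Define

$$q(t)=\mathbb E\|\mathbb E[\xi\mid Y_t]\|^2,\qquad \Psi(t)=D(\text{law of }Y_t\,\|\,\text{law of }Z).$$

We use the identities (Guo, Shamai & Verdú, 2005; Payaró & Palomar, 2009)

$$\frac d{dt}I(\xi;Y_t)=\tfrac12\mathbb E\|\xi-\mathbb E[\xi\mid Y_t]\|^2,\qquad \Psi'=q/2,\qquad q'(t)=\mathbb E\|\operatorname{Cov}(\xi\mid Y_t)\|^2. \tag{6}$$

They hold for any bounded input. In particular $q$ is nondecreasing and $\Psi(t)\le tq(t)/2$.

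**Lemma A.4.**

*(a) Suppose that, given $\theta$, an observation $Y$ has density $\ell_\theta$ with respect to $\mathbb P_0$. Let $\theta'$ be a conditionally independent draw from the posterior given $Y$. If $z(\theta,\theta'):=\mathbb E_0[\ell_\theta\ell_{\theta'}]$ is finite, then*

$$I(\theta;\theta')+D(\text{law of }Y\|\mathbb P_0)\le\mathbb E\log z(\theta,\theta').$$

*(b) For every coupling of $\theta$ with an identically distributed $\theta'$, writing $\xi'=\xi(\theta')$,*

$$t\,\mathbb E\langle\xi,\xi'\rangle-I(\theta;\theta')\le\Psi(2t).$$

*Proof.* (a) Let $\bar\ell$ be the marginal density of $Y$. Let $c$ be the density of $(\theta,\theta')$ relative to the product of its marginals. Given $(\theta,\theta')$, the density of $Y$ is $\ell_\theta\ell_{\theta'}/(c\bar\ell)$. Its relative entropy to the probability density $\ell_\theta\ell_{\theta'}/z$ is nonnegative. Averaging gives $\mathbb E\log(z/(c\bar\ell))\ge0$, which is the claim.

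(b) Rescale so that $t=1$, and let $\mu_1$ be the law of $\theta$. There is a function $f$ on its support with

$$e^{f(\theta)}\sum_{\theta'}\mu_1(\theta')e^{f(\theta')+\langle\xi,\xi'\rangle}=1\quad\text{for all }\theta .$$

Indeed, these are the first-order conditions for minimizing the coercive function $\frac12\mathbb E_{\mu_1\otimes\mu_1}e^{f(\theta)+f(\theta')+\langle\xi,\xi'\rangle}-\mathbb E_{\mu_1}f$.

Define the entire function $\psi(w)=\sum_{\theta'}\mu_1(\theta')e^{f(\theta')+\xi'^\top w}$ of a complex vector $w$. Then $\psi(\xi)=e^{-f(\theta)}$. The given coupling has nonnegative relative entropy to the probability law $e^{f(\theta)+f(\theta')+\langle\xi,\xi'\rangle}\mu_1\otimes\mu_1$. This says that

$$\mathbb E\langle\xi,\xi'\rangle-I(\theta;\theta')\le-2\mathbb Ef=\mathbb E\log|\psi(\xi)|^2.$$

Let $\zeta=(Z+\mathrm iZ')/\sqrt2$, with $Z'$ an independent copy of $Z$. Since $\mathbb Ee^{\xi^\top\zeta+\xi'^\top\bar\zeta}=e^{\langle\xi,\xi'\rangle}$ for fixed $\xi,\xi'$, we have $\mathbb E|\psi(\zeta)|^2=1$.

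The law of $\zeta$ is invariant under multiplication by complex phases, and $\log|\psi|$ is subharmonic on complex lines. Together with the Gibbs variational inequality, this gives

$$\mathbb E\log|\psi(\xi)|^2\le\mathbb E\log|\psi(\xi+\zeta)|^2\le D(\text{law of }\xi+\zeta\,\|\,\text{law of }\zeta)=\Psi(2).\qquad∎$$

### A.4. Proof of Theorem 4.5

Work in the span of the support of $\mu$. A *configuration* consists of a symmetric law $\nu$ of pairs, a linear contraction $T$, and a finite number $L\ge D(\nu\|\mu\otimes\mu)+L_0$, such that $\rho:=\mathbb E_\nu\langle T\theta,T\theta'\rangle>0$. Define

$$\sigma=L/\rho,\qquad u=\mathbb E_\nu\|T\theta\|^2/\rho .$$

By Cauchy–Schwarz, $u\ge1$.

**Lemma A.5 (One step).** *Fix an integer $J\ge1$ and $\eta>0$. Consider a sequence of instances $(\mu,L_0)$ and configurations $(\nu,T,L)$ with $n\to\infty$, $u\le n$ and $\sigma\le n^{O(1)}$. Along a subsequence, there are configurations $(\nu',T',L')$ with*

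$$\sigma'\le n^{1/J+o(1)}\sigma,\qquad\operatorname{rank}T'\le n^{\eta+o(1)}u^2L'.$$

*Proof.* Constants in $\lesssim$ depend only on $J$.

**Step 1: choose a signal level.** Let $\theta$ have the marginal law $\mu_1$ of $\nu$, and define $q,\Psi$ for the vector $T\theta$. Under $\nu$ we have $I(\theta;\theta')\le L$. Lemma A.4(b) at $t=2\sigma$ therefore gives $\Psi(4\sigma)\ge L$, and hence $q(4\sigma)\ge\rho/2$.

Choose $t\ge4\sigma$ maximizing $q(t)/t^J$. Since $q\le u\rho$, the maximum is attained, and

$$t\le8\sigma n^{1/J},\qquad tq'(t)\le Jq(t),\qquad q(4t)\le4^Jq(t).$$

From now on put $\xi=\sqrt t\,T\theta$, $Y=\xi+Z$ and $\Lambda=tq(t)\ge2L$. The convex function

$$F(y)=\log\mathbb E_{\mu_1}e^{\langle\xi,y\rangle-\|\xi\|^2/2}$$

has gradient $m(y)=\mathbb E[\xi\mid Y=y]$ and Hessian $H(y)=\operatorname{Cov}(\xi\mid Y=y)$. Its derivatives of each positive order are bounded. By (6) and $q(t)\ge\rho/2$,

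$$\mathbb E\|m(Y)\|^2=\Lambda,\qquad\mathbb E\|H(Y)\|^2\le J\Lambda,\qquad\mathbb E\operatorname{tr}H(Y)\le2u\Lambda. \tag{7}$$

**Step 2: find a derivative that survives the noise.** Let $a_j(\theta)=\mathbb E_Z\nabla^jF(\xi+Z)$. Hermite expansion in $Z$ gives

$$\sum_{j\ge1}\frac{\mathbb E\|a_j\|^2}{(j-1)!}=\Lambda,\qquad\sum_{j\ge1}(j-1)\frac{\mathbb E\|a_j\|^2}{(j-1)!}\le J\Lambda.$$

So some $j\le2J$ has $\mathbb E\|a_j\|^2\ge\Lambda/(4J)$. Pass to a subsequence on which $j$ is constant.

**Step 3: describe that derivative with little information.** Let $Y^1,Y^2$ be two further observations of $\xi$, with independent Gaussian noises of covariance $\mathrm{Id}/2$. Set

$$b(y)=\mathbb E_Z\nabla^jF(y+Z/\sqrt2),\qquad b_l=b(Y^l).$$

Then $\mathbb E[b_l\mid\theta]=a_j(\theta)$, and so

$$\mathbb E\langle b_1,b_2\rangle\ge\Lambda/(4J).$$

Bessel's inequality for $z\mapsto m(y+z/\sqrt2)$ gives $\mathbb E\|b_l\|^2\lesssim\Lambda$. The mutual information of $Y^1$ and $Y^2$ is at most their joint relative entropy to pure noise. Their average is sufficient, so

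$$I(b_1;b_2)\le\Psi(4t)\le2tq(4t)\lesssim\Lambda.$$

Let $S_r=\sqrt r\,b_2+Z''$, with fresh standard Gaussian noise $Z''$. Applying the first identity in (6), with and without conditioning on $b_1$, gives

$$\frac12\int_0^{r_0}\mathbb E\big\|\mathbb E[b_2\mid S_r,b_1]-\mathbb E[b_2\mid S_r]\big\|^2dr=I(S_{r_0};b_1)\le I(b_1;b_2)\lesssim\Lambda.$$

Choose $r\le r_0$ at which the integrand is $\lesssim\Lambda/r_0$, and put $S=S_r$. By Cauchy–Schwarz,

$$\big|\mathbb E\langle b_1,\,b_2-\mathbb E[b_2\mid S]\rangle\big|\lesssim\Lambda/\sqrt{r_0}.$$

For a large constant $r_0=r_0(J)$, it follows that $\mathbb E\langle\mathbb E[b_1\mid S],\mathbb E[b_2\mid S]\rangle\gtrsim\Lambda$. Hence $\mathbb E\|\mathbb E[b_1\mid S]\|^2\gtrsim\Lambda$.

Define $X_s=\mathbb E[a_j(\theta)\mid S=s]$. This equals $\mathbb E[b_1\mid S=s]$, because $b_1$ and $S$ are independent given $\theta$. We have shown the first of the bounds

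$$\mathbb E\|X_S\|^2\gtrsim\Lambda,\qquad I(\theta;S)\le\tfrac r2\,\mathbb E\|b_2\|^2\lesssim\Lambda, \tag{8}$$

and the second is the usual bound for a Gaussian channel. The noise $Z$ in $Y$ is independent of $(\theta,S)$.

**Step 4: form new couplings.** Define $\nu_s$ as follows. Draw $Y$ from its law given $S=s$. Then draw two independent samples from the posterior of $\theta$ given $Y$ *alone*.

The average $\bar\nu$ of $\nu_S$ is the posterior coupling of Lemma A.4(a). For this Gaussian observation $\log z=\langle\xi,\xi'\rangle$, whose mean under $\bar\nu$ is $\Lambda$. So the mutual information under $\bar\nu$ is at most $\Lambda$. Also $2D(\mu_1\|\mu)+L_0\le L$. Since the two samples depend on $S$ only through $Y$,

$$\mathbb E\,D(\nu_S\|\mu\otimes\mu)+L_0\le\Lambda+L+I(Y;S)\lesssim\Lambda. \tag{9}$$

Comparing expectations in (7)–(9), we can fix $s$ such that $\Lambda_s:=\|X_s\|^2$ satisfies

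$$D(\nu_s\|\mu\otimes\mu)+L_0+\mathbb E[\|H(Y)\|^2\mid s]+u^{-1}\mathbb E[\operatorname{tr}H(Y)\mid s]\le C_J\Lambda_s. \tag{10}$$

In particular $\Lambda_s\gtrsim1$. Bessel's inequality and $\|m\|^2\le t$ give $\Lambda_s\lesssim t\le n^{O(1)}$.

**Step 5: project.** The function $F_s(z)=\mathbb E[F(\xi+z)\mid S=s]$ is convex, and $\mathbb E\nabla^jF_s(Z)=X_s$. If $j\ge2$, then Jensen's inequality and (10) show that $F_s/\sqrt{\Lambda_s}$ satisfies the hypotheses of Lemma A.3, with $R\asymp u\sqrt{\Lambda_s}$. Along a subsequence we obtain $V$ with

$$\dim V\lesssim n^\eta u^2\Lambda_s,\qquad\|\Pi_VX_s\|^2\ge n^{-o(1)}\Lambda_s.$$

If $j=1$, the same bounds hold with $V$ the span of $X_s$.

Take $\nu'=\nu_s$, $T'=\Pi_VT$ and $L'=C_J\Lambda_s$. By the definition of $\nu_s$, followed by Jensen's and Bessel's inequalities,

$$t\rho'=\mathbb E[\|\Pi_Vm(Y)\|^2\mid s]\ge\frac{\|\Pi_VX_s\|^2}{(j-1)!}\ge n^{-o(1)}L'.$$

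Thus $\sigma'\le n^{o(1)}t$, and both claims follow. ∎

*Proof of Theorem 4.5.* The hypothesis remains true when $n$ increases. It therefore suffices to prove the conclusion, with constant one, for all $n\ge n_0(\varepsilon)$. Suppose instead that there is a sequence of counterexamples with $n\to\infty$.

Start from the given $\nu$, with $T=\mathrm{Id}$ and $L=D(\nu\|\mu\otimes\mu)+L_0$. Then $\sigma\le n$ and $u\le1/\rho\le n$. Apply Lemma A.5 repeatedly, and stop after the first step for which $u'\ge n^{-\eta}u$. At each step, pass to a subsequence on which this condition always holds or always fails. Since $u\ge1$ throughout, there are at most $1/\eta+1$ steps.

At the last step, let $V$ be the row space of $T'$, and let $\mu'$ be the marginal of $\nu'$. Then

$$D(\mu'\|\mu)+L_0\le L',\qquad \mathbb E_{\mu'}\|\Pi_V\theta\|^2\ge\mathbb E_{\mu'}\|T'\theta\|^2=u'L'/\sigma'.$$

Consequently

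$$\frac{\sqrt{L'\dim V}+L'}{\mathbb E_{\mu'}\|\Pi_V\theta\|^2}\le n^{\eta/2+o(1)}\frac u{u'}\,\sigma'\le n^{1+3\eta/2+(1/\eta+1)/J+o(1)}.$$

Choosing $\eta$ small and then $J$ large makes this less than $n^{1+\varepsilon}$, a contradiction. ∎

### A.5. Proofs of Theorems 4.4 and 4.1

*Proof of Theorem 4.4.* Put $L_0=\log(1/\alpha)$.

**Step 1: one prior.** Let $\mu$ be a finitely supported prior on $\Theta$. By data processing through the test, the relative entropy of the mixture to $\mathbb P_0$ is at least $\frac12\log\frac1{4\alpha}\ge L_0/6$. Lemma A.4(a) and (2) then give, for the posterior coupling $\nu$,

$$D(\nu\|\mu\otimes\mu)+L_0\le6n\,\mathbb E_\nu\langle\theta,\theta'\rangle.$$

Apply Theorem 4.5 with $\varepsilon/2$. We obtain $\mu'$, $V$ and $L$, and a number $N=C_\varepsilon'n^{1+\varepsilon/2}\ge2$ not depending on $\mu$, such that

$$\mathbb E_{\mu'}\|\Pi_V\theta\|^2\ge\delta:=(\sqrt{Ld}+L)/N,\qquad d=\dim V\ge1.$$

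The integral of $\mu'(\|\Pi_V\theta\|^2\ge s)$ over $s\in[\delta/2,1]$ is at least $\delta/2$, and $\delta\ge1/N$. So for some $s$ in this interval, the event $B=\{\|\Pi_V\theta\|^2\ge s\}$ has

$$p:=\mu'(B)\ge\frac{\delta}{2s\log(2N)}.$$

Data processing gives $D(\mu'\|\mu)\ge p\log(1/\mu(B))-\log2$. Hence $\ell:=\lceil L/p\rceil\ge L_0$ satisfies $\mu(B)\ge e^{-\ell}$. With $N_1=4N\log(2N)$, we also have

$$\delta_{\ell,d}:=(\sqrt{\ell d}+\ell)/N_1\le s\le1.$$

In particular $\ell\le N_1$ and $d\le N_1^2$.

**Step 2: all priors at once.** Consider triples $(\ell,d,\mathsf K)$, with integers $L_0\le\ell\le N_1$ and $1\le d\le N_1^2$, and with $0\preceq\mathsf K\preceq\mathrm{Id}$ and $\|\mathsf K\|_{\rm HS}^2\le d$. Under the weak Hilbert–Schmidt topology they form a compact metrizable space. Let $\chi(x)=\min\{1,(2x-1)_+\}$, and define the continuous functions

$$g_\theta(\ell,d,\mathsf K)=e^\ell\,\chi\big(\langle\theta,\mathsf K\theta\rangle/\delta_{\ell,d}\big).$$

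Step 1 shows that $\max\mathbb E_\mu g_\theta\ge1$ for every finitely supported $\mu$. The minimax theorem for a bilinear payoff, with one strategy set compact and the payoff continuous on it (Fan, 1953), gives a law $\varpi$ on triples with $\int g_\theta\,d\varpi\ge1$ for all $\theta\in\Theta$.

So each $\theta$ has a pair $(\ell,d)$ whose conditional law $\varpi_{\ell,d}$ gives the $\chi$ term a mean of at least $e^{-\ell}$.

**Step 3: a finite family.** For each pair of positive mass, draw $\mathsf K_1,\dots,\mathsf K_m$ independently from $\varpi_{\ell,d}$. By symmetrization and the contraction inequality, with Rademacher signs $\epsilon_i$, the expected supremum over $\theta$ of the deviation of the empirical mean of $\chi$ is at most

$$\frac C{\delta_{\ell,d}}\,\mathbb E\Big\|\frac1m\sum_i\epsilon_i\mathsf K_i\Big\|_{\rm HS}\le\frac{C\sqrt d}{\delta_{\ell,d}\sqrt m}\le\frac{CN_1}{\sqrt m}.$$

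Take $m=\lceil(2CN_1e^\ell)^2\rceil$, and fix a draw whose deviation is below $e^{-\ell}$. Every $\theta$ assigned to $(\ell,d)$ then has some $i$ with $\langle\theta,\mathsf K_i\theta\rangle>\delta_{\ell,d}/2$.

Give each of these operators weight $1/(N_1^3m)$, discarding any zero operators. The total weight over all pairs is at most one, and $L_i\le C\ell\log N_1$. The required inequality follows with factor $CN_1\log N_1\le C_\varepsilon n^{1+\varepsilon}$. ∎

*Proof of Theorem 4.1.* Write $\theta=(p-q)/2$, which lies in the unit ball of $L^2(M)$. The centered pair is $((1+\theta)M,(1-\theta)M)$. For $a\ge0$, let $\Theta_a$ be the set of $\theta$ whose centered pair has $n_\tau\le2^a$.

For $2^a$ pairs and the null $(M,M)$,

$$\mathbb E_0[\ell_\theta\ell_{\theta'}]=(1+\langle\theta,\theta'\rangle)^{2^{a+1}}.$$

So Theorem 4.4 applies to the test $\mathbf 1\{\tau\le2^a\}$, with $n=2^{a+1}$.

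Multiply the resulting weights by $2^{-a-1}$ and take the union over $a$. This increases each $L_i$ by a factor of at most $a+2$, which is absorbed by starting from a smaller $\varepsilon$.

Finally, operators of bounded finite-rank kernels are dense among positive Hilbert–Schmidt operators on $L^2(M)$: truncate the spectrum, then approximate the eigenfunctions by bounded functions. On the set covered by $\mathsf K_i$, the form $\langle\theta,\mathsf K_i\theta\rangle$ is bounded away from zero. A close enough approximation therefore changes the bound by at most a factor of two. ∎

### A.6. Proof of Proposition 4.3

Let $M$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. For $x\in\{-1,0,1\}^d$, let $\theta_x(l,s)=x_ls$, and consider the pair $(1\pm\theta_x)M$. Put $\gamma=1/(\sqrt d\log d)$. Call $x$ *admissible* if it has at least $\gamma d/2$ nonzero coordinates.

**A test with $O(d\log\log d)$ pairs.** Let $m=\lceil3\log_2\log d\rceil+1$ and $r=2^{1-m}\le(\log d)^{-3}$. From each of $4md$ pairs, select one observation $(l,s)$ by a fair coin. Record the cell $l$ together with a bit, equal to $s$ if $X$ was selected and to $-s$ otherwise. Under any null, the bits are independent and fair given the cells.

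Let $G$ be the set of cells observed at least $m$ times. Count the cells in $G$ whose first $m$ bits agree, and reject if the count exceeds $r|G|+\sqrt{rd/\alpha}$. By Chebyshev's inequality, this test has level $\alpha$.

Under $\theta_x$, cells are uniform. Bits are constant in cells with $x_l\ne0$, and independent and fair elsewhere. Each cell lies in $G$ with probability $1-o(1)$. So for admissible $x$, with probability tending to one uniformly, the count is at least $r|G|+\gamma d/8$. Since $\sqrt{rd}=o(\gamma d)$, we have $n_\tau\le4md$ for all admissible $x$ once $d$ is large.

**Certificates need order $d\log d$.** Fix a weighted family. Let the $x_l$ be independent and symmetric, each nonzero with probability $\gamma$. Their squared sub-Gaussian norm is $O(1/\log d)$.

The functions $\sqrt d\,s\,\mathbf 1\{l=l_0\}$, for $l_0\le d$, are orthonormal. Let $A_i$ be the compression of $\mathsf K_i$ to their span. Then $\mathrm{MMD}_{k_i}^2=4x^\top A_ix/d$, and

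$$\mathbb E\,x^\top A_ix=\gamma\operatorname{tr}A_i\le\|k_i\|_{\rm HS}/\log d.$$

For independent centered coordinates of sub-Gaussian norm at most $\kappa$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds $x^\top Ax-\mathbb E x^\top Ax$ by $C\kappa^2(\sqrt L\|A\|+L\|A\|_{\rm op})$, except with probability $2e^{-L}$. Hence, except with probability $2e^{-L_i}$,

$$x^\top A_ix\le C\big(\sqrt{L_i}\|k_i\|_{\rm HS}+L_i\|k_i\|_{\rm op}\big)/\log d.$$

These failure probabilities sum to at most $2\alpha\le1/4$, while $x$ is admissible with probability tending to one. So some admissible $x$ has $N_\pi\ge c\,d\log d$, although $n_\tau=O(d\log\log d)$. ∎
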